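# Second Prices in the Smoothed Fisher Market Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Fisher market game can have a continuum of Nash equilibria, one of which reproduces the Fisher prices. We ask which equilibria survive when the market gives the reported utilities a vanishing amount of curvature.

For two buyers with positive utilities and reports, and a class of smoothings that includes CES and entropic ones, pure equilibria exist. All their limits are *second-price* pacing equilibria, whereas the Fisher equilibrium is the first-price one. Conversely, for all but finitely many splits of the money, every second-price equilibrium is a limit in prices and payoffs. These equilibria are exactly the competitive equilibria of a market for *chores*. With $n$ goods they have at most $2n-1$ price vectors. The Fisher prices are not among them once the buyers' utility ratios take three different values.

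For any number of buyers and CES smoothing, we prove existence and the same selection for the equal-treatment equilibria of a sufficiently replicated market. There the converse holds up to a vanishing perturbation of the market. A three-buyer example shows that the selection can fail without replication.

## 1 Introduction

A linear Fisher market has $m\ge2$ buyers and $n$ divisible goods, each in unit supply. Buyer $i$ has money $m_i>0$ and utility $u_{ij}>0$ for a unit of good $j$. We normalize $\sum_i m_i=1$, except in examples. An *outcome* $(p,X)$ consists of prices $p_j>0$ and bundles $x_i\ge 0$ with $\sum_i x_{ij}=1$ and $p\cdot x_i=m_i$.

Given multipliers $\beta_i>0$, call $\beta_iu_{ij}$ the *bid* of buyer $i$ on good $j$. Consider the outcomes in which, for some multipliers, every good goes only to its highest bidders. Such an outcome is

- a **Fisher equilibrium** if every price equals the highest bid;
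- a **second-price equilibrium** if every price equals the second highest bid, ties being counted with multiplicity.

Adsul, Babu, Garg, Mehta and Sohoni [1] introduced the *Fisher market game*. Each buyer reports a utility vector, the market computes a Fisher equilibrium of the reports, and bundles are evaluated with the true utilities. For two buyers they showed that all Nash equilibria (NE) are symmetric and that the NE payoffs fill a concave curve through the truthful payoff.

**Example 1.** Let the budgets be $(7,3)$, with $u_1=(6,2,2)$ and $u_2=(0.5,2.5,7)$, as in [1, §4.2]. The Fisher prices are $(5.25,1.75,3)$ and the Fisher payoff is $(8,7)$. The NE payoffs run from $(7,8.25)$ to $(64/7,3)$.

Now let the market read a report $s_i$ as the utility $\sum_j s_{ij}x_{ij}^{1-\varepsilon}$. We will see that as $\varepsilon\to0$, *all* pure equilibria approach the prices $(0.5,2.5,7)$ and the payoff $(64/7,3)$. Only one endpoint of the curve is left.

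Which equilibria survive such a perturbation in general? Does the answer depend on the perturbation?

The mechanism behind our answer is simple. In the linear game, a buyer can hold up the price of a good without buying any of it. After smoothing, a positive report always buys a positive amount. A buyer who holds a sliver of a good hardly affects its price, so she buys until the price meets her bid. A buyer who holds nearly all of it gains by letting the price fall. Thus the runner-up sets the price.

**Related work.** Selecting equilibria by smoothing goes back to Nash's demand game [14]. Mehta and Sohoni [13] identified the symmetric NE of the exchange market game with the competitive equilibria of supply-aware agents. Other work after [1] bounds the welfare of equilibria [4,5], also in large markets [7]. Feng, Lucier and Slivkins [11] study misreported budgets. We know of no earlier selection theorem for the game of [1].

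Our second-price equilibria are the pacing equilibria of Conitzer, Kroer, Sodomka and Stier-Moses [9], without the cap on multipliers. In that work the second-price rule is part of the mechanism, while here it results from strategic reports. The first-price reading of the Fisher equilibrium appears in [8]. A revenue equivalence between auction formats, for Bayesian bidders with budgets, is proved in [2].

The closest result is due to Caragiannis, Fotakis and Skoulakis [6]. They use the same power functions to sell *one* good to buyers *without budgets*. For linear values they show that equilibrium revenue is at least $1/(1+\varepsilon)$ times the second price. Their first-order condition is our (5) with all $T_{ij}=1$, and their equilibrium is unique and maximizes a concave potential. With budgets, a deviation on one good changes the rivals' spending on all goods, and equilibria need not be unique.

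Reducing a two-player budget game to one equation in a ratio of multipliers is familiar from Lotto games [12]. The facts about chores that we mention are due to Bogomolnaia, Moulin, Sandomirskiy and Yanovskaia [3].

**Our contributions.** All equilibria in this paper are pure. Section 2 defines the smoothed game. Section 3 treats any number of buyers under CES smoothing.

- For outcomes in which every good is shared, we give necessary conditions for equilibrium. They are also sufficient when no buyer's money is concentrated against a single rival (Theorem 4).
- In a sufficiently replicated market, equal-treatment equilibria exist. Their limits, allowing a vanishing perturbation of the market, are exactly the second-price equilibria (Theorem 7).

Section 4 treats two buyers with positive reports, without replication or perturbation of the market.

- Equilibria exist under every smoothing in our class, and all their limits are second-price equilibria. Except for at most $2n$ splits of the money, all second-price equilibrium prices arise. Outside these exceptions, the selection is therefore independent of the smoothing (Theorem 11).
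- The selected equilibria are those of a chores market in which the two budgets are exchanged (Proposition 12).
- The Fisher prices do not survive if the ratios $u_{2j}/u_{1j}$ take at least three values. A sufficiently poor buyer is held to exactly her proportional share (Corollary 13).

## 2 The Smoothed Fisher Market Game

We first locate second-price equilibria in the original game. If all buyers report the same vector $p$, with $\sum_jp_j=1$, then the prices are $p$ and every outcome $(p,X)$ is a market equilibrium. This profile is *conflict-free* if one such $X$ is best for all buyers at once. By [1, §3.2], a symmetric profile is a NE if and only if it is conflict-free, and its payoffs are then those of $X$. The next observation is essentially contained in [9,13].

**Proposition 2.** *If $(p,X)$ is a second-price equilibrium, then $(p,\dots,p)$ is a NE of the linear game, with payoffs $u_i\cdot x_i$.*

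*Proof.* If $y\in[0,1]^n$ and $p\cdot y=m_i$, then $\beta_iu_i\cdot y=m_i+\sum_j(\beta_iu_{ij}-p_j)y_j$. The bundle $x_i$ contains all of each good with a positive coefficient and none of any good with a negative one. So it maximizes this expression, and the profile is conflict-free. ∎

**Definition 3.** A *smoothing* is a continuous, increasing, strictly concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, of class $C^2$ on $(0,\infty)$, such that $g=\varphi'$ and $a=-g'/g$ satisfy:

- $g(1)=1$ and $g(0+)=\infty$;
- on $(0,1]$, $a(y)$ is strictly decreasing and $y\,a(y)$ is nondecreasing;
- $\varepsilon:=a(1)$ lies in $(0,1)$.

We call $\varepsilon$ the *size* of the smoothing.

Examples are the CES smoothing $g(y)=y^{-\varepsilon}$ and the entropic smoothing, with $g(y)=1-\varepsilon\log y$ on $(0,1]$. For every smoothing,
$$0<a(y)\le\varepsilon/y,\qquad 1\le g(y)\le y^{-\varepsilon}\qquad(0<y\le1).\tag{1}$$
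Hence $\varphi(y)\to y$ uniformly on $[0,1]$ as $\varepsilon\to0$.

In the *smoothed game*, buyer $i$ reports a vector $s_i$, and the market computes the competitive equilibrium for the utilities $\sum_js_{ij}\varphi(x_{ij})$. This is the outcome in which $x_{ij}>0$ exactly when $s_{ij}>0$, and in which, for some $\gamma_i>0$,
$$p_j=\gamma_is_{ij}\,g(x_{ij})\quad\text{whenever }s_{ij}>0.\tag{2}$$
It exists and is unique in both settings below. The payoff of buyer $i$ is $u_i\cdot x_i$.

## 3 Nash Equilibria with Many Buyers

Let $\Gamma_\varepsilon$ be the game with CES smoothing and arbitrary nonzero reports $s_i\ge0$. A good that nobody reports is withdrawn. The market equilibrium exists and is unique by Eisenberg's convex program [10], whose objective is strictly concave in the variables $x_{ij}$ with $s_{ij}>0$.

Every outcome is produced by the reports $s_{ij}=p_jx_{ij}^\varepsilon$, and these are unique up to scaling each $s_i$. We may therefore call an outcome a NE. With $\sigma=1/\varepsilon$, the demand of buyer $k$ at prices $q>0$ is
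$$x_{kj}(q)=\frac{m_k\,s_{kj}^\sigma q_j^{-\sigma}}{\sum_l s_{kl}^\sigma q_l^{1-\sigma}}.$$

### 3.1 Markups and Rivalry

In this subsection the total money $M$ is arbitrary, and we only require $u_i\ge0$ and $u_i\neq0$. Call an outcome *contested* if $x_{ij}<1$ for all $i,j$. For such an outcome and $k\ne i$, put
$$\eta_{ik}=\frac1{m_k}\sum_jp_jx_{ij}\,\frac{x_{kj}}{1-x_{ij}},\qquad \eta=\max_{i\ne k}\eta_{ik}.$$
Thus $\eta_{ik}$ is the money that $i$ spends against $k$, relative to the budget of $k$. We call $\eta$ the *rivalry* of the outcome.

Define the *markups* $r_{ij}$ of buyer $i$ by the linear system
$$r_{ij}=(1-\varepsilon)T_{ij}+\frac{\varepsilon}{1-x_{ij}},\qquad T_{ij}=\sum_{k\ne i}\frac{x_{kj}}{1-x_{ij}}R_{ik},\qquad R_{ik}=\sum_j\frac{p_jx_{kj}}{m_k}\,r_{ij}.\tag{3}$$
The last two sums are weighted averages. Substitution shows that the vector $R=(R_{ik})_{k\ne i}$ satisfies
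$$R=(1-\varepsilon)QR+\varepsilon\,(1+\eta_{ik})_{k\neq i}$$
for a stochastic matrix $Q$. So (3) has a unique solution, which is continuous in the outcome. Since $\varepsilon\sum_{t\ge0}(1-\varepsilon)^tQ^t$ is stochastic,
$$1\le R_{ik}\le1+\eta,\qquad 1\le T_{ij}\le1+\eta,\qquad r_{ij}\ge1.\tag{4}$$

**Theorem 4.** *If a contested outcome is a NE of $\Gamma_\varepsilon$, then there are $\beta_i>0$ with*
$$\beta_iu_{ij}\le p_jr_{ij}\ \text{ for all } i,j,\quad\text{with equality if }x_{ij}>0.\tag{5}$$
*Conversely, a contested outcome that satisfies (5) and has $\eta\le\varepsilon$ is a NE.*

The proof is in the Appendix. It identifies $p_jr_{ij}$ as the marginal cost of good $j$ to buyer $i$, after all prices have adjusted. For the converse, it splits her problem into one concave problem for each rival.

**Corollary 5.** *At a contested NE of $\Gamma_\varepsilon$, with the multipliers of (5), the second highest bid on good $j$ lies in $[p_j,(1+\eta+\varepsilon)p_j]$. Every holder of the good bids at least $p_j$. A buyer who bids at least $(1+\eta+\delta)p_j$, where $\delta>0$, holds at least $1-\varepsilon/\delta$ of it.*

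*Proof.* Holders bid at least $p_j$ because $r_{ij}\ge1$, and there are at least two holders. All buyers but at most one have $x_{ij}\le\frac12$, and for them $r_{ij}\le(1-\varepsilon)(1+\eta)+2\varepsilon\le1+\eta+\varepsilon$. The last claim follows from $r_{ij}\le1+\eta+\varepsilon/(1-x_{ij})$. ∎

Small $\varepsilon$ alone does not force second prices, as a market taken from [1] shows.

**Example 6.** Let the budgets be $(50,100,50)$, with $u_1=(2,0.1)$, $u_2=(4,9)$ and $u_3=(0.1,2)$. The outcome
$$p=(80,120),\qquad x_1=(\tfrac58,0),\quad x_2=(\tfrac38,\tfrac7{12}),\quad x_3=(0,\tfrac5{12})$$
is a NE of $\Gamma_\varepsilon$ for every $\varepsilon$ (see the Appendix). It is not a second-price equilibrium: buyer 2 shares both goods, which would force $p$ to be proportional to $u_2$.

### 3.2 Replicated Markets

Rivalry is small when each buyer meets many different opponents, even if each good attracts few buyers. Start from a market as in Section 1. Its *$N$-fold market* has

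- buyers $(i,\nu)$, for $\nu\in\{1,\dots,N\}$, with money $N^{m-1}m_i$;
- goods $(j,\nu_1,\dots,\nu_m)$, for $\nu_1,\dots,\nu_m\in\{1,\dots,N\}$, which buyer $(i,\nu)$ values at $u_{ij}$ if $\nu_i=\nu$ and at $0$ otherwise.

An outcome $(p,X)$ of the original market lifts to this market. Each copy of good $j$ costs $p_j$, and buyer $(i,\nu_i)$ receives $x_{ij}$ of it. A Fisher equilibrium lifts to a Fisher equilibrium.

Call $(p,X)$ an *equal-treatment equilibrium* for $(\varepsilon,N)$ if its lift is a NE of $\Gamma_\varepsilon$. Deviations are unrestricted. Call $N$ *large* if $N\varepsilon\min_im_i\ge1$.

**Theorem 7.** *Fix a market with positive utilities.*

1. *For every $\varepsilon\in(0,1)$ and every large $N$, an equal-treatment equilibrium exists.*
2. *Take a sequence of equal-treatment equilibria with $\varepsilon\to0$ and $N$ large, in markets whose utilities and budgets converge to the given ones. Every limit point is a second-price equilibrium of the given market.*
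3. *Every second-price equilibrium is the limit of such a sequence.*

The idea is that lifted outcomes have $\eta\le\varepsilon$, so Theorem 4 becomes an exact characterization. The details are in the Appendix.

## 4 Two-Buyer Markets

With two buyers, each has only one rival, and no replication is needed. In this section $\varphi$ is any smoothing and, as in [1], reports are positive.

We also allow the payoff $\sum_ju_{ij}v(x_{ij})$, where $v$ is either the identity or $\varphi$. When $v=\varphi$, buyers are able to report their true utilities; for the CES smoothing this is the Fisher market game with CES buyers. So the results do not come from a mismatch between true and reportable utilities.

Write $x_j=x_{1j}$ and $t_j=u_{2j}/u_{1j}$, and order the goods so that $t_1\le\dots\le t_n$.

### 4.1 Reduction to One Equation

For $y\in(0,1]$ let
$$\kappa_i(y)=1+m_ia(y)-y\,a(y).$$
This function is strictly decreasing, and by (1),
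$$1-\varepsilon+m_ia(y)\le\kappa_i(y)\le1+\varepsilon/y.\tag{6}$$
Also $\kappa_i(0+)=\infty$, because $a$ is monotone and $\int_0^1a=\log g(0+)=\infty$. Therefore
$$h(x)=\frac{\kappa_2(1-x)\,v'(1-x)}{\kappa_1(x)\,v'(x)}$$
is an increasing homeomorphism from $(0,1)$ onto $(0,\infty)$. For $\lambda>0$ define
$$x_j=h^{-1}(\lambda/t_j),\qquad q_j=\frac{\lambda u_{1j}v'(x_j)}{\kappa_2(1-x_j)}=\frac{u_{2j}v'(1-x_j)}{\kappa_1(x_j)},\qquad F_\varphi(\lambda)=\sum_jq_j(x_j-m_1).\tag{7}$$

**Lemma 8.** *The NE outcomes are exactly those given by (7) at the zeros of $F_\varphi$, with $p=q/\sum_jq_j$. There is a zero, and all zeros lie in $[h(m_1)t_1,\,h(m_1)t_n]$.*

*Proof.* Let $\psi(y)=g(y)(y-m_2)$. Its derivative $g\kappa_2$ is positive and decreasing, so $\psi$ is increasing and concave. Given (2) and $\sum_jp_j=1$, the budget constraints are equivalent to
$$\sum_js_{2j}\,\psi(1-x_j)=0.\tag{8}$$
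By (2), each $x_j$ increases continuously from $0$ to $1$ with $\gamma_1/\gamma_2$. So (8) holds for exactly one ratio, and the market equilibrium exists and is unique.

Given $s_2$, buyer 1 obtains any $x\in(0,1)^n$ satisfying (8) by reporting $s_{1j}=s_{2j}g(1-x_j)/g(x_j)$. Such an $x$ is optimal if and only if $u_{1j}v'(x_j)=\mu s_{2j}\psi'(1-x_j)$ for all $j$ and some $\mu>0$. Necessity is Lagrange's theorem, and sufficiency holds because the Lagrangian is concave.

The same applies to buyer 2. By (2), an outcome is therefore a NE if and only if, for some $\beta_1,\beta_2>0$ and all $j$,
$$\beta_1u_{1j}v'(x_j)=p_j\kappa_2(1-x_j),\qquad\beta_2u_{2j}v'(1-x_j)=p_j\kappa_1(x_j).$$
This is (7) with $\lambda=\beta_1/\beta_2$ and $p=\beta_2q$. The budget constraints become $F_\varphi(\lambda)=0$.

To the left of the stated interval all $x_j<m_1$, and to its right all $x_j>m_1$. Continuity gives a zero. ∎

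**Lemma 9.** *Along a sequence of smoothings with $\varepsilon\to0$, let $\lambda\to\lambda_0\in(0,\infty)$. Then, in (7),*
$$g(x_j)\to1,\qquad g(1-x_j)\to1,\qquad q_j\to\min(\lambda_0u_{1j},u_{2j}).$$
*Moreover, $x_j\to1$ if $t_j<\lambda_0$, and $x_j\to0$ if $t_j>\lambda_0$.*

*Proof.* Consider a subsequence with $x_j\le\frac12$. By (1) and (6), the numbers $g(1-x_j)$, $v'(1-x_j)$ and $\kappa_2(1-x_j)$ tend to $1$. Hence $\kappa_1(x_j)v'(x_j)\to t_j/\lambda_0$. As $v'\ge1$, (6) gives $a(x_j)\le C$ for a constant $C$. Since $a$ is decreasing,
$$0\le\log g(x_j)=\int_{x_j}^1a(y)\,dy\le\int_0^1\min(C,\varepsilon/y)\,dy\to0.$$
Thus $v'(x_j)\to1$, $q_j\to\lambda_0u_{1j}$ and $\kappa_1(x_j)\to t_j/\lambda_0$.

The lower bound in (6) gives $t_j\ge\lambda_0$, so $\lambda_0u_{1j}$ is the stated minimum. If $t_j>\lambda_0$, the upper bound forces $x_j\to0$.

On a subsequence with $x_j>\frac12$, the same argument with the buyers exchanged gives the limits of $g$, together with $t_j\le\lambda_0$ and $q_j\to u_{2j}$. It also gives $x_j\to1$ if $t_j<\lambda_0$. ∎

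### 4.2 The Surviving Equilibria

By Lemma 9, for $\lambda\notin\{t_1,\dots,t_n\}$ the value $F_\varphi(\lambda)$ tends to
$$F(\lambda)=m_2\sum_{j:\,t_j<\lambda}u_{2j}-m_1\lambda\sum_{j:\,t_j>\lambda}u_{1j}.$$
This limit does not depend on the smoothing. It is negative below $t_1$ and positive above $t_n$. It jumps up at each $t_j$ and strictly decreases between consecutive jumps.

**Definition 10.** A *root* is a number $\lambda>0$ with $F(\lambda-)\le0\le F(\lambda+)$. The market is *nondegenerate* if $F(t_j-)\ne0$ and $F(t_j+)\ne0$ for all $j$.

Each $F(t_j\pm)$ has the form $(1-m_1)A-m_1B$ with $A+B>0$. So for fixed utilities, at most $2n$ values of $m_1$ are degenerate.

The roots are exactly the ratios $\beta_1/\beta_2$ of second-price equilibria. Indeed, at ratio $\lambda$ the prices must be
$$p_j\ \propto\ \min(\lambda u_{1j},u_{2j}).\tag{9}$$
Buyer 1 must get the goods with $t_j<\lambda$, and buyer 2 those with $t_j>\lambda$. As the tied goods pass from buyer 2 to buyer 1, the sum $\sum_j\min(\lambda u_{1j},u_{2j})(x_j-m_1)$ sweeps out $[F(\lambda-),F(\lambda+)]$. The budgets are met exactly when it vanishes.

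**Theorem 11.** *Fix a two-buyer market with positive utilities, and any sequence of smoothings with $\varepsilon\to0$. Take reports to be positive and normalized to sum to one.*

1. *Each smoothed game has a NE. Every sequence of NE has a subsequence whose outcomes converge to a second-price equilibrium $(p,X)$ and whose reports converge to $(p,p)$.*
2. *If the market is nondegenerate, then for every second-price equilibrium $(p,X)$ there are NE of these games whose reports converge to $(p,p)$ and whose payoffs converge to $(u_1\cdot x_1,\,u_2\cdot x_2)$.*

*Proof.* (1) Existence is Lemma 8. Since $\kappa_i(m_i)=1$, we have $h(m_1)=v'(m_2)/v'(m_1)\to1$. So the zeros stay in a compact subset of $(0,\infty)$. Pass to a subsequence on which the zero and the allocation converge.

By Lemma 9, the limit has the prices (9) and gives goods only to highest bidders. The budget constraints pass to the limit. Finally, $s_{ij}$ is proportional to $p_j/g(x_{ij})$, and $g(x_{ij})\to1$.

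(2) Let $\lambda_0$ be the root belonging to $(p,X)$. Then $F$ has strictly opposite signs just left and just right of $\lambda_0$. At a jump this follows from nondegeneracy, and elsewhere from strict monotonicity.

So for each small $\delta>0$, the function $F_\varphi$ eventually has a zero within $\delta$ of $\lambda_0$. Choose zeros converging to $\lambda_0$. By Lemma 9, the reports converge to $(p,p)$. Every limit point of the outcomes is a second-price equilibrium with prices $p$, and by Proposition 2 all of these have the same payoffs. Since $v$ tends uniformly to the identity on $[0,1]$, the payoffs converge. ∎

In Example 1, $t=(\frac1{12},\frac54,\frac72)$. On the two gaps, $F$ equals $1.5-28\lambda$ and $9-14\lambda$, and both are negative up to the endpoints. The only root is $\frac72$, so $p=u_2$. Buyer 1 gets goods 1 and 2 and $\frac47$ of good 3, as claimed.

### 4.3 From Goods to Chores

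Regard giving up good $j$ as a chore, with disutility $u_{ij}$ for agent $i$. Let agent 1 be required to earn $m_2$, and agent 2 to earn $m_1$. A competitive equilibrium of this *chores market* consists of prices $p>0$ and a full assignment $Z$ of the chores. Each agent earns exactly her requirement, and does only chores that minimize $u_{ij}/p_j$.

**Proposition 12.** *$(p,X)$ is a second-price equilibrium if and only if $(p,Z)$, where $z_{1j}=x_{2j}$ and $z_{2j}=x_{1j}$, is a competitive equilibrium of the chores market.*

*Proof.* The earning requirements are the budget constraints. Optimality of the chores says that, for some $\beta_i>0$, we have $\beta_iu_{ij}\ge p_j$ for all $j$, with equality if $z_{ij}>0$. Equivalently, $p_j$ is the lower of the two bids, and a buyer gives up part of a good only if her bid is lowest. ∎

Normalize $\sum_ju_{ij}=1$ and let $U_i$ be the payoff of buyer $i$. The proof gives $\beta_1(1-U_1)=m_2$ and $\beta_2(1-U_2)=m_1$, and $X$ maximizes $\beta_1U_1+\beta_2U_2$. So the surviving payoffs are critical points, on the Pareto frontier, of the *product of losses*
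$$(1-U_1)^{m_2}(1-U_2)^{m_1},$$
in the sense of [3, Proposition 1]. The Fisher payoff instead maximizes $U_1^{m_1}U_2^{m_2}$.

Say that $p$ *survives* if $(p,p)$ is a limit of equilibria as in Theorem 11.

**Corollary 13.** *In a two-buyer market with positive, normalized utilities:*

1. *At most $2n-1$ price vectors survive, and this bound is attained. In a nondegenerate market their number is odd.*
2. *If the $t_j$ take at least three values, the Fisher prices do not survive.*
3. *If $m_2<m_1t_1u_{1n}$, only $p=u_2$ survives, and buyer 2 gets exactly her proportional payoff $m_2$.*

*Proof.* (1) This is the count of [3, Theorem 1] for chores. Each jump and each gap contains at most one root. Distinct roots give distinct prices, since $p_n/p_1=\lambda u_{1n}/u_{21}$. In a nondegenerate market the roots are the sign changes of $F$, so their number is odd.

For equal budgets and, before normalization, $u_{1j}=2^{-j}$ and $u_{2j}=2^j$, geometric sums give $F(t_j-)<0<F(t_j+)$ for every $j$. So there are $2n-1$ roots, and all survive.

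(2) Suppose the Fisher prices $p$, with multipliers $\alpha_i$, belong to a second-price equilibrium $(p,X)$ with multipliers $\beta_i$. By the proof of Proposition 2, $X$ gives buyer $i$ at least her Fisher payoff $m_i/\alpha_i$. As $\alpha_iu_{ij}\le p_j$ for all $j$, equality holds on every good she receives.

So $\alpha_1u_{1j}=p_j=\beta_2u_{2j}$ on the goods of buyer 1, and $\alpha_2u_{2j}=p_j=\beta_1u_{1j}$ on those of buyer 2. Hence $t_j$ takes at most two values.

(3) Between $t_1$ and $t_n$ we have $F\le m_2-m_1t_1u_{1n}<0$. The only root is $t_n$, so $p=u_2$ by (9). The payoff of buyer 2 then equals her spending. ∎

## 5 Conclusion

The Fisher market charges first prices for the reported utilities. In the two settings studied here, slight curvature and strategic reports together produce second prices for the true utilities. With two buyers, the payoff curve of [1] shrinks to finitely many points, and the equilibrium that reproduces the Fisher prices disappears whenever there are three distinct utility ratios.

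We have not shown that $\Gamma_\varepsilon$ has a pure equilibrium in every market with three or more buyers. Nor have we described the limits when rivalry stays large. Example 6 shows that other outcomes appear there.

## Appendix: Proofs

### Proof of Theorem 4

Fix buyer $i$. Write $r_j=r_{ij}$, $R_k=R_{ik}$, $c_j=p_jr_j$ and $D(q)=\sum_{k\ne i}x_k(q)$. By (3), $c\cdot x_k=m_kR_k$.

As the outcome is contested, every good is reported by another buyer. So a deviation by $i$ leads to prices $q>0$ with $\sum_jq_j=M$, and to the bundle $x=\mathbf 1-D(q)\ge0$. Conversely, any such bundle costs $m_i$ at $q$, and she obtains it by reporting $q_jx_j^\varepsilon$.

*Necessity.* Differentiating the demand at $p$ gives
$$A_{jl}:=-\frac{\partial D_j}{\partial\log q_l}=\sigma(1-x_{ij})\,\mathbf 1_{j=l}-(\sigma-1)\sum_{k\ne i}x_{kj}\frac{p_lx_{kl}}{m_k}.$$
The off-diagonal entries are nonpositive, and row $j$ sums to $1-x_{ij}>0$. So $A$ is strictly diagonally dominant, hence invertible. Thus $x=\mathbf 1-D(q)$ defines $q$ as a smooth function of $x$ near $x_i$.

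Let $E(x)=\sum_lq_l(x)$, so that $\nabla E(x_i)=A^{-\top}p$. By (3),
$$\sum_jc_jA_{jl}=\sigma p_l\Big[(1-x_{il})r_l-(1-\varepsilon)\sum_{k\ne i}x_{kl}R_k\Big]=p_l.$$
Hence $\nabla E(x_i)=c>0$.

Buyer $i$ can obtain every nearby $x\ge0$ with $E(x)=M$. In particular, she can exchange a good $j$ that she holds for any good $l$, at marginal rate $c_j/c_l$. At a NE she therefore holds only goods that maximize $u_{ij}/c_j$. Let $1/\beta_i$ be this maximum. This gives (5).

*Sufficiency.* It is enough to show that $c\cdot D(q)\ge c\cdot D(p)$ whenever $q>0$ and $\sum_j q_j=M$. For then every attainable bundle $x$ satisfies
$$\beta_iu_i\cdot x\le c\cdot x\le c\cdot x_i=\beta_iu_i\cdot x_i.$$

For $k\ne i$ define a vector $e_k$ by
$$e_{kj}=x_{kj}\,\frac{r_j-(1-\varepsilon)R_k}{\varepsilon R_k}.$$
By (4) and $\eta\le\varepsilon$, we have $(1-\varepsilon)R_k<1\le r_j$. So $e_k$ is nonnegative and has the same support $J$ as $x_k$. From (3),
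$$p\cdot e_k=m_k,\qquad\sum_{k\ne i}R_ke_k=\mathbf 1.\tag{10}$$

Scale the reports so that $s_{kj}=p_jx_{kj}^\varepsilon$, and let
$$H(z)=\sum_{j\in J}s_{kj}\,z_j^{-\varepsilon}(z_j-e_{kj}).$$
This function is concave because $e_k\ge0$. It satisfies $H(x_k)=0$ and
$$\partial_jH(x_k)=p_j\big(1-\varepsilon+\varepsilon e_{kj}/x_{kj}\big)=c_j/R_k\qquad(j\in J).$$

Put $\tau=q\cdot e_k/m_k>0$ and $z=\tau x_k(q)$. Then $z$ has support $J$ and $q\cdot z=q\cdot e_k$. On $J$, the numbers $s_{kj}z_j^{-\varepsilon}$ are proportional to $q_j$. Hence $H(z)=0$, and concavity gives $c\cdot z\ge c\cdot x_k=m_kR_k$. Therefore
$$c\cdot x_k(q)+R_k\,q\cdot e_k\ \ge\ m_kR_k(\tau^{-1}+\tau)\ \ge\ 2m_kR_k\ =\ c\cdot x_k+R_k\,p\cdot e_k.$$
Summing over $k\ne i$ and using (10) gives $c\cdot D(q)+M\ge c\cdot D(p)+M$. ∎

### Verification of Example 6

Buyers 1 and 3 each report a single good. If buyer 2 spends $b$ on good 1, she gets
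$$\frac{4b}{50+b}+\frac{9(100-b)}{150-b}.$$
This is concave and is maximized at $b=30$, as noted in [1].

Suppose buyer 1 deviates, giving prices with $q_1+q_2=200$. The spending of buyer 2 on good 1 decreases with $q_1/q_2$. If $q_2<120$, buyers 2 and 3 would spend at least $120$ on good 2, which is impossible. So $q_2\ge120$, and buyer 2 spends at least $30$ on good 1. If buyer 1 spends $b$ on good 2, she gets at most
$$\frac{2(50-b)}{80-b}+\frac{b}{1200}.$$
By the same reasoning, if buyer 3 spends $b$ on good 1, she gets at most
$$\frac{2(50-b)}{120-b}+\frac b{800}.$$
Both bounds decrease on $[0,50]$ and equal the current payoffs at $b=0$. ∎

### Proof of Theorem 7

*Equal-treatment equilibria are contested.* Suppose $x_{ij}=1$, and consider a buyer $(i,\nu)$ in the lift. Let $J$ be the set of goods of which other buyers hold a part. She owns all goods outside $J$, and there is at least one such good. Since $x_{il}<1$ for some $l$, she also values some good in $J$.

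The matrix $A$ above, restricted to $J$, is invertible for the same reason as before. So a small change of the prices in $J$ leaves her slightly more of that good and the same amount of the others. The total price of $J$ remains below the total money. She can give the goods outside $J$ positive prices that make up the difference, and produce the resulting outcome by her report. This is a profitable deviation.

*Reduction to the original market.* In the lift of a contested outcome, two copies of the same buyer share no goods. Copies of $i$ and $k\ne i$ both value $N^{m-2}$ copies of each good, so their rivalry is $\eta_{ik}/N\le1/(Nm_k)$. For large $N$, the lift therefore has rivalry at most $\varepsilon$.

By symmetry and uniqueness in (3), the markup of $(i,\nu)$ on a copy of $j$ that she values depends only on $i$ and $j$. It has the form
$$r_{ij}=(1-\varepsilon)T_{ij}+\frac\varepsilon{1-x_{ij}},\qquad T\in K:=[1,1+\varepsilon]^{m\times n},\tag{11}$$
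where $T=\mathcal T(p,X)$ is continuous in the outcome. On the goods she does not value, (5) is automatic. By Theorem 4, $(p,X)$ is an equal-treatment equilibrium if and only if it is contested and satisfies (5) with these markups.

For every $T\in K$, formula (11) gives
$$1\le r_{ij}\le1+\frac{\varepsilon}{1-x_{ij}}.\tag{12}$$

*Part 1.* Let $Y$ be the set of pairs $(p,X)$ with $p$ in the open simplex, $0\le x_{ij}<1$ and $\sum_ix_{ij}=1$. The contested outcomes form a relatively closed subset of $Y$. By Tietze's theorem, $\mathcal T$ extends to a continuous map $Y\to K$.

Given $\beta>0$ and $T\in K$, define for each good $j$ and each $\pi_j>0$
$$x_{ij}=1-\frac{\varepsilon}{\max\{\varepsilon,\ \beta_iu_{ij}/\pi_j-(1-\varepsilon)T_{ij}\}}.$$
As $\pi_j$ grows, $\sum_ix_{ij}$ falls continuously from $m$ to $0$, strictly while it is positive. So it equals $1$ at a unique $\pi_j$, which is continuous in $(\beta,T)$.

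Put $p=\pi/\sum_j\pi_j$. Then $(p,X)\in Y$ satisfies (5), with multipliers $\beta/\sum_j\pi_j$ and the markups (11) built from $T$. Let $z_i=m_i-p\cdot x_i$, so that $\sum_iz_i=0$.

For $0<\delta<1/m$, let $\Delta=\{\beta:\sum_i\beta_i=1,\ \beta_i\ge\delta\}$. Let $\omega=\min u_{ij}/\max u_{ij}$. Suppose $\beta\in\Delta$, $\beta_i=\delta$ and $x_{ij}>0$. Then $\pi_j\le\delta u_{ij}$. Some $k\ne i$ has $\beta_k\ge1/m$, and by (12),
$$\frac{\omega}{m\delta}\le\frac{\beta_ku_{kj}}{\pi_j}\le1+\frac{\varepsilon}{1-x_{kj}}\le1+\frac{\varepsilon}{x_{ij}}.$$
So we can fix $\delta$ so small that $\beta_i=\delta$ implies $x_{ij}<m_i$ for all $j$, and hence $z_i>0$.

By Brouwer's theorem, the map
$$(\beta,T)\mapsto\big(\mathrm{proj}_\Delta(\beta+z),\ \mathcal T(p,X)\big)$$
has a fixed point in $\Delta\times K$. There $z\cdot(\beta'-\beta)\le0$ for all $\beta'\in\Delta$. So $z_i=\max_kz_k\ge0$ whenever $\beta_i>\delta$. Thus $z\ge0$, and therefore $z=0$.

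Now $(p,X)$ is a contested outcome, and $T$ gives its true markups. It is an equal-treatment equilibrium.

*Part 2.* Pass to a subsequence on which the outcomes converge. By (5) and (12), $\beta_i\sum_ju_{ij}\ge p\cdot x_i=m_i$. Some good has $x_{ij}\le m_i$, and for it $\beta_iu_{ij}\le1+1/(1-m_i)$. So on a further subsequence the multipliers converge to positive limits.

Apply Corollary 5 to the lifts, giving all copies of $i$ the multiplier $\beta_i$. Here $\eta\le\varepsilon\to0$. In the limit, $p_j$ is the second highest bid, and in particular it is positive. Every holder bids at least $p_j$, and a buyer who bids more than $p_j$ holds the whole good. So goods go only to highest bidders.

*Part 3.* Let $(p,X)$ be a second-price equilibrium with multipliers $\beta$. For each good $j$ held entirely by one buyer $i$, choose $k\ne i$ with $\beta_ku_{kj}=p_j$. Put $d_j=\beta_iu_{ij}/p_j-1\ge0$, and move the amount
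$$\frac{\varepsilon}{d_j+\sqrt\varepsilon}\le\sqrt\varepsilon$$
of the good from $i$ to $k$. Call the result $X^\varepsilon$. Then $(p,X^\varepsilon)$ is a contested outcome for the budgets $m_i^\varepsilon=p\cdot x_i^\varepsilon$, which are positive and tend to $m_i$. Choose $N$ large for these budgets, and let $r_{ij}$ be the markups (11).

Whenever $x_{ij}^\varepsilon>0$, we have $r_{ij}\to\beta_iu_{ij}/p_j$. For a former sole holder, this is because $r_{ij}=(1-\varepsilon)T_{ij}+d_j+\sqrt\varepsilon$. Every other holder bids exactly $p_j$, and her share stays bounded away from $1$, so $r_{ij}\to1$.

Set $u_{ij}^\varepsilon=p_jr_{ij}/\beta_i$ if $x_{ij}^\varepsilon>0$, and $u_{ij}^\varepsilon=u_{ij}$ otherwise. In the latter case $\beta_iu_{ij}\le p_j\le p_jr_{ij}$. So (5) holds, and $(p,X^\varepsilon)$ is an equal-treatment equilibrium of the perturbed market. Finally, $u^\varepsilon\to u$ and $X^\varepsilon\to X$. ∎
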